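# Tail asymmetry in arbitrage-free high-frequency returns: a sharp cube-root law under dyadic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how much tail asymmetry can persist at high frequencies when there is no arbitrage. Two positive prices, which are local martingales under an equivalent measure, are observed without error on dyadic grids of a fixed window. Let $A_k$ be the uniform distance between the empirical copula of the $2^k$ returns and its survival copula. Let $2^{-KH_K}$ be the geometric mean size of the returns on the $K$-th grid, with the grid width added to each size. We prove that, almost surely,
$$\frac1K\sum_{k\le K}A_k^3\le\kappa\left(H_K-\tfrac12\right)+o(1)$$
for an absolute constant $\kappa$. No stationarity, moment or volatility condition is needed, and the exponent 3 is optimal. Up to uniform closure, the limit copulas compatible with diffusive scaling are exactly the radially symmetric ones. Without a restriction on scaling, every copula occurs.

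***JEL—*** C14, C58, G12

***AMS 2020 subject classification—*** 60F05, 60G44, 62H05, 91G70

## 1 Introduction

Stocks tend to fall together more strongly than they rise together (Longin and Solnik, 2001; Ang and Chen, 2002). This tail asymmetry matters for diversification and hedging, and a correlation cannot detect it. Hu and Leeuwenkamp (2023) measure it by comparing two CoVaR-based functionals of the copula, $\iota^L$ and $\iota^U$. They find asymmetry in five-minute returns and again after aggregation to one hour. They argue that dependence persists across frequencies, and they ask whether the standard jump diffusions are too restrictive to describe it.

Behind this lies a question that involves no particular model. Which dependence structures can persist at high frequencies if we assume only that there is no arbitrage?

For Itô semimartingales with regular, non-vanishing volatility, rescaled returns are asymptotically a mixture of centered Gaussians (Jacod and Protter, 2012; Todorov and Tauchen, 2014). Their limit copula therefore has symmetric tails. Asymmetry enters through jumps and second-order terms, as in Bollerslev et al. (2020) and Jiang et al. (2026). This theory does not cover singular clocks, multifractal cascades or jumps at predictable times, all of which are compatible with no arbitrage.

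Quantitative martingale limit theorems do not settle the question either. Those of Bolthausen (1982), Haeusler (1988) and Mourrat (2013) are informative when increments are small and the conditional variance is nearly constant. No arbitrage implies neither property. Friedman et al. (1966) sum Gaussian approximation errors over all horizons, but for i.i.d. variables with finite variance.

Our main contribution is an inequality that holds along almost every path of every arbitrage-free pair of positive prices, sampled on dyadic grids. It says that a tail asymmetry of size $a$ can persist only if typical returns over a period $\Delta$ are smaller than roughly $\Delta^{1/2+ca^3}$. We construct prices showing that the cube cannot be improved. We also identify the closure of the attainable copulas at both ends of the range of scaling exponents.

Two earlier ideas enter the proofs. Telescoping a concave function over dyadic scales makes bounded averages predictable at most scales (Drucker, 2013; Qiao and Valiant, 2019). We develop a version for unbounded covariance matrices and combine it with Lindeberg's method across scales. Perturbing a martingale near a threshold at the last moment is the device behind the lower bounds of Bolthausen and Mourrat, and a cube root already appears there for a single sum. We make that device work at every scale of one process. Fukasawa (arXiv:2002.09215) finds a related effect of deadlines on option skews.

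Section 2 introduces the dependence measures and the prices. Section 3 defines the statistics and describes an extremal test case. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Theory

### 2.1 Copula

A copula $C$ is a distribution function on $[0,1]^2$ with uniform margins. It is *a copula of* a distribution function $F$ with margins $F_1,F_2$ if $F(x_1,x_2)=C(F_1(x_1),F_2(x_2))$.

Copulas are 1-Lipschitz in each argument and are unchanged by strictly increasing transformations of the coordinates (Nelsen, 2006). If laws converge weakly to a law with continuous margins, any choice of their copulas converges uniformly to its copula.

If $C$ is a copula of a vector $X$, then the survival copula
$$\check C(u,v)=u+v-1+C(1-u,1-v)$$
is a copula of $-X$.

**Definition 2.1.1.** The *tail asymmetry* of $C$ is
$$A(C)=\sup_{u,v}|C(u,v)-\check C(u,v)|.$$
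We call $C$ *radially symmetric* if $A(C)=0$.

### 2.2 Dependence measures

Fix $\alpha,\beta\in(0,1)$ and let $\omega$ be the largest solution of $C(\alpha,\omega)=\alpha\beta$. This is the quantile level of the CoVaR. The lower tail measure of Hu and Leeuwenkamp (2023) is
$$
\iota^L_{\alpha,\beta}(C)=\begin{cases}\dfrac{\beta-\omega}{(1-\alpha)\beta}&\text{if }\omega\le\beta,\\[2mm] \dfrac{\beta-\omega}{(1-\alpha)(1-\beta)}&\text{if }\omega>\beta.\end{cases}
$$
Their upper tail measure satisfies $\iota^U_{1-\alpha,1-\beta}(C)=\iota^L_{\alpha,\beta}(\check C)$. Bounds on $A$ transfer to these measures in both directions.

**Proposition 2.2.1.** *For every copula $C$,*
$$
\sup_\alpha\ \alpha(1-\alpha)\int_0^1\beta(1-\beta)\left|\iota^L_{\alpha,\beta}-\iota^U_{1-\alpha,1-\beta}\right|d\beta\ \le\ A(C)\ \le\ \sup_{\alpha,\beta}\left|\iota^L_{\alpha,\beta}-\iota^U_{1-\alpha,1-\beta}\right|.
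$$

### 2.3 Prices

**Definition 2.3.1.** An *arbitrage-free price* is a càdlàg adapted process $P=(P^1,P^2)$ on $[0,1]$, with strictly positive coordinates, that is a local martingale under some probability measure equivalent to the physical one.

For positive discounted semimartingale prices, this is the condition of no free lunch with vanishing risk (Ansel and Stricker, 1994; Delbaen and Schachermayer, 1998).

## 3 Methodology

### 3.1 Estimation

Let $\mathcal D_k$ consist of the $2^k$ intervals $((i-1)2^{-k},i2^{-k}]$. For $I=(s,t]$ write $\Delta_IZ=Z_t-Z_s$, and let $I_-$ and $I_+$ be the left and right halves of $I$. The log returns are $R^l_I=\Delta_I\log P^l$ for $l=1,2$.

We use two statistics. The first is $C_k$, any copula of the empirical law of $(R_I)_{I\in\mathcal D_k}$. Without ties, the empirical beta copula of Segers et al. (2017) lies within $2^{-k/2}$ of $C_k$, so our results apply to it as well.

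The second is the *scaling exponent*
$$
H_k=-\frac1k\cdot\frac1{2^{k+1}}\sum_{I\in\mathcal D_k}\sum_{l=1}^2\log_2\left(|R^l_I|+2^{-k}\right).
$$
The term $2^{-k}$ accommodates zero returns and gives $H_k\le1$. Scaling is *diffusive* if $H_k\to\frac12$, as it is for geometric Brownian motion.

### 3.2 Test Case

The following scalar martingale has a sign bias at every fine dyadic frequency.

1. Fix a small $a>0$ and put $s(x)=3\max(a-|x+a|,0)$.
2. Choose a law $\mu$, with mean 0 and variance 1, that is reproduced by the following operation. Draw $U',U''$ from $\mu$ and a fair sign $\epsilon$, independently, and set
$$W=\frac{U'+U''}{\sqrt2},\qquad U=\lambda\,(W+\epsilon s(W)),\qquad\lambda=(1+\mathbb Es(W)^2)^{-1/2}.$$
3. Attach variables $(U_I,W_I,\epsilon_I)$ to the dyadic intervals so that step 2 links each $I$ to its two halves.
4. Define $h$ by $2^{-h}=\lambda/\sqrt2$, and set
$$Y_t=\sum_{k\ge0}\ \sum_{I\in\mathcal D_k,\ I\subset(0,t]}2^{-kh}\lambda\,\epsilon_I\,s(W_I).$$

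Just as an interval closes, a slightly negative return receives a small fair shock. This affects a fraction of order $a$ of the returns, and often changes their sign. Each shock has size of order $a$, so the added variance is only of order $a^3$.

**Proposition 3.2.1.** *For all sufficiently small $a$, this construction can be carried out with the following properties.*

1. *$Y$ is a square-integrable martingale with jumps bounded by $1/4$.*
2. *$0<h-\frac12=O(a^3)$.*
3. *Almost surely, the empirical law of $(2^{kh}\Delta_IY)_{I\in\mathcal D_k}$ converges weakly to a nonrandom law $\bar\mu$ with $\bar\mu(0,\infty)\ge\frac12+\frac a7$.*

## 4 Results

### 4.1 A no-arbitrage bound on tail asymmetry

**Theorem 4.1.1.** *There is an absolute constant $\kappa$ such that, for every arbitrage-free price, almost surely*
$$
\limsup_{K\to\infty}\left[\frac1K\sum_{k=1}^KA(C_k)^3-\kappa\left(H_K-\frac12\right)\right]\le0.
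$$

Both terms are computed from a single observed path, and neither needs to converge. On almost every path with diffusive scaling, $A(C_k)\to0$ along a set of levels $k$ of density one. By Proposition 2.2.1, the weighted difference between $\iota^L$ and $\iota^U$ vanishes along the same levels.

### 4.2 Attainable dependence structures

For $h\in[\frac12,1]$, consider the copulas $C$ for which some arbitrage-free price satisfies $C_k\to C$ and $\limsup_kH_k\le h$ almost surely. Let $\mathcal C(h)$ be the uniform closure of this set.

**Theorem 4.2.1.**

1. *There are absolute constants $c_1,c_2>0$ such that, for every $h\in[\frac12,1]$,*
$$c_1\left(h-\tfrac12\right)^{1/3}\le\max_{C\in\mathcal C(h)}A(C)\le c_2\left(h-\tfrac12\right)^{1/3}.$$
2. *$\mathcal C(\frac12)$ is the set of all radially symmetric copulas.*
3. *$\mathcal C(1)$ is the set of all copulas.*

The first part shows that Theorem 4.1.1 fails for every exponent below 3.

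The second part answers the adequacy question for limit copulas. Its proof shows that diffusions with deterministic volatility already give a dense subset of $\mathcal C(\frac12)$. No arbitrage-free model with diffusive scaling can enlarge this closure, whatever its jumps, leverage or memory.

It also separates the two asymmetries studied by Hu and Leeuwenkamp (2023). Tail asymmetry is excluded from $\mathcal C(\frac12)$, whereas risk asymmetry, meaning $C(u,v)\ne C(v,u)$, is allowed. For example, the copula of $(U,\,2U\bmod 1)$, with $U$ uniform, is radially symmetric and not exchangeable.

## 5 Conclusion

Under dyadic sampling, no arbitrage ties the tail asymmetry of returns to their size. Persistent asymmetry requires a scaling exponent above $\frac12$, and its largest possible value is of the order of the cube root of the excess.

The bound is asymptotic, assumes exact prices, and has a constant that we have not computed. It concerns the uniform distance between copulas, so it does not constrain limiting tail dependence coefficients. The extremal example is adapted to the sampling grid, and other sampling schemes may have other exponents. A full description of $\mathcal C(h)$ for $\frac12<h<1$ remains open.

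## 6 Appendix

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $\operatorname{avg}$ is an arithmetic mean. The letter $G$ denotes a standard Gaussian scalar or vector. Matrices carry the Frobenius norm and the positive semidefinite order.

We use Davis's (1970) inequality, $\mathbb E(\sum|\xi_i|^2)^{1/2}\lesssim\mathbb E\max_n|\sum_{i\le n}\xi_i|$ for martingale differences. We also use Esseen's inequality (Feller, 1971, XVI.3): if $W$ has characteristic function $\varphi_W$, then for every $T>0$
$$\sup_x|\mathbb P(W\le x)-\mathbb P(G\le x)|\lesssim\int_{-T}^T\frac{|\varphi_W(t)-e^{-t^2/2}|}{|t|}\,dt+\frac1T.$$

### 6.1 Proof of Proposition 2.2.1

Let $\check\omega$ be the level associated with $\check C$. The slopes in the definition of $\iota^L$ give
$$|\omega-\check\omega|\le\left|\iota^L_{\alpha,\beta}-\iota^U_{1-\alpha,1-\beta}\right|\le\frac{|\omega-\check\omega|}{(1-\alpha)\beta(1-\beta)}.$$
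As functions of $\beta$, the levels $\omega$ and $\check\omega$ are quantile functions of $C(\alpha,\cdot)/\alpha$ and $\check C(\alpha,\cdot)/\alpha$. Quantile functions have the same $L^1$ distance as their distribution functions. Hence $\int|\omega-\check\omega|\,d\beta\le A(C)/\alpha$, which proves the first inequality.

For the second, we may assume that $C(\alpha,v)-\check C(\alpha,v)=A(C)>0$ at some point. Let $\alpha\beta$ increase to $C(\alpha,v)$ from below. Then $\omega<v$, while the Lipschitz property gives $\check\omega-v\ge\alpha\beta-\check C(\alpha,v)\to A(C)$. ∎

### 6.2 Symmetry of an arbitrary martingale at most scales

Let $\xi_1,\dots,\xi_{2^D}$ be integrable martingale differences in $\mathbb R^2$ for a filtration $(\mathcal G_i)$. At level $k$, divide the indices into $2^k$ consecutive blocks of equal length. For a block $I$, let $n_I$ be its length and $\mathcal G_I$ the $\sigma$-field just before it. Put
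$$S_I=\sum_{i\in I}\xi_i,\qquad Q_I=\sum_{i\in I}\xi_i\xi_i^\top.$$
We score a positive definite forecast $V$ of a matrix $Q$ by
$$\ell(V,Q)=2\operatorname{tr}\sqrt{V^{-1/2}QV^{-1/2}}+\log\det V.$$
Let $\Phi(I)=\inf_V\mathbb E\,\ell(V,Q_I/n_I)$, where $V$ ranges over the $\mathcal G_I$-measurable forecasts for which both terms are integrable. Assume that $\Phi(\{i\})>-\infty$ for every $i$, and set
$$B=\Phi(\{1,\dots,2^D\})-\operatorname{avg}_i\Phi(\{i\}).$$

**Proposition 6.2.1.** *There are numbers $d_0,\dots,d_D$ with $\sum_kd_k^3\lesssim1+B$ and the following property. For all $\mathcal G_I$-measurable vectors $z_I$, all $\theta\in(0,\frac12]$ and $l=1,2$, averages over the blocks of level $k$ satisfy*
$$\operatorname{avg}_I\left|\mathbb P(S_I\le z_I)-\mathbb P(-S_I\le z_I)\right|\lesssim d_k,\tag{1}$$
$$\operatorname{avg}_I\mathbb P\left(|S_I^l-z_I^l|\le\theta\Big(|z_I^l|+\sqrt{Q_I^{ll}}\Big)\right)\lesssim d_k+\theta.\tag{2}$$

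#### 6.2.1 Realized covariance is predictable at most scales

Write $\psi(r)=r^2/(1+r)$.

**Lemma 6.2.1.** *Let $T_1,T_2$ be positive semidefinite and $r_i=\|T_i-\mathrm{Id}\|$. Put $\chi=(T_1-\mathrm{Id})/(1+r_1)$ and $V'=(\mathrm{Id}-\chi/80)^{-1}$. Then*
$$\ell\Big(\mathrm{Id},\frac{T_1^2+T_2^2}2\Big)-\frac12\ell(\mathrm{Id},T_1^2)-\frac12\ell(V',T_2^2)\gtrsim\psi(r_1+r_2).$$

*Proof.* Let $T=((T_1^2+T_2^2)/2)^{1/2}$, $\bar T=(T_1+T_2)/2$ and $\delta=\|T_1-T_2\|$. Since $T^2-\bar T^2=(T_1-T_2)^2/4$ and the square root is operator monotone, $T\ge\bar T$. Therefore
$$\delta^2/4=\operatorname{tr}\big((T-\bar T)(T+\bar T)\big)\le2(1+r_1+\delta)\operatorname{tr}(T-\bar T).$$
The Cauchy–Schwarz inequality for the trace norm, applied to $(V'^{-1/2}T_2^{1/2})T_2^{1/2}$, gives
$$2\operatorname{tr}\sqrt{V'^{-1/2}T_2^2V'^{-1/2}}\le\operatorname{tr}(V'^{-1}T_2)+\operatorname{tr}T_2.$$
Also $\log\det V'\le\operatorname{tr}\chi/80+\|\chi\|^2/80^2$. Thus
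$$\ell(\mathrm{Id},T_2^2)-\ell(V',T_2^2)\ge\frac{\operatorname{tr}(\chi(T_2-\mathrm{Id}))}{80}-\frac{\|\chi\|^2}{80^2}\ge\frac{r_1(r_1/2-\delta)}{80(1+r_1)}.$$
The expression in the lemma is therefore at least
$$\frac{\delta^2}{4(1+r_1+\delta)}+\frac{r_1(r_1/2-\delta)}{160(1+r_1)}.$$
If $\delta\le r_1/4$, this is at least $\psi(r_1)/640$. Otherwise it is at least $\psi(\delta)/20-\psi(\delta)/40$. Both cases give the claim, because $r_1+r_2\le2r_1+\delta$. ∎

Given a forecast $V$ for a block $I$ with $n_I\ge2$, put
$$M_I=n_IV,\qquad T_\pm=\big(2M_I^{-1/2}Q_{I_\pm}M_I^{-1/2}\big)^{1/2},\qquad r_I=\|T_--\mathrm{Id}\|+\|T_+-\mathrm{Id}\|.$$
Apply the lemma with $T_1=T_-$ and $T_2=T_+$. The forecast $V$ is admissible for $I_-$, and $V^{1/2}V'V^{1/2}$ is admissible for $I_+$. Multiplying both arguments of $\ell$ by $V^{1/2}$ on each side only adds $\log\det V$. Hence
$$\mathbb E\psi(r_I)\lesssim\mathbb E\,\ell(V,Q_I/n_I)-\tfrac12\Phi(I_-)-\tfrac12\Phi(I_+).$$
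In particular every $\Phi(I)$ is finite and $B\ge0$. From now on, choose each $V$ within $1/(D+1)$ of optimal. Averaging within levels and telescoping gives
$$\sum_{k<D}\operatorname{avg}_I\mathbb E\psi(r_I)\lesssim1+B.$$

Next let $\tau_I=\sum_{i\in I}(\xi_i^\top Q_I^{-1}\xi_i)^2$, with the pseudoinverse if necessary. The numbers being squared lie in $[0,1]$ and sum to at most 2, so $\tau_I\le2$. If $r_I\le1/40$, then $Q_I\ge2(39/41)^2Q_{I_\pm}>0$, and so $\tau_I\le(\tau_{I_-}+\tau_{I_+})/3$.

The average of $\mathbb E\tau_I$ at level $k$ is thus at most $2/3$ of the average at level $k+1$, plus $O(\operatorname{avg}_I\mathbb E\psi(r_I))$. For $k\le D-2$ define
$$\Xi_I=\psi(r_I)+\psi(r_{I_+})+\tau_I,\qquad e_k=\operatorname{avg}_I\mathbb E\,\Xi_I.$$
Summing over levels yields
$$\sum_{k\le D-2}e_k\lesssim1+B.\tag{3}$$

#### 6.2.2 Crossing half a block

Fix a block with $n=n_I\ge4$ and a $\mathcal G_I$-measurable vector $z$. Put
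$$z^+=z-S_{I_-},\qquad t_l=z^l\big/\sqrt{M_I^{ll}},\qquad t_l^+=(z^+)^l\big/\sqrt{M_{I_+}^{ll}},$$
$$w=\mathbb E\sum_l(1+t_l^2)^{-1},\qquad\varepsilon^2=\mathbb E\,\Xi_I.$$
Define the deterministic functions
$$u(z,M)=\mathbb P(M^{1/2}G\le z),\qquad f_m(t)=\mathbb E\,(1+2^m(t+G)^2)^{-1}.$$

**Lemma 6.2.2.** *Uniformly in $m\ge0$ and $l=1,2$,*
$$|\mathbb Eu(z^+,M_{I_+})-\mathbb Eu(z,M_I)|+|\mathbb Ef_m(t_l^+)-\mathbb Ef_{m+1}(t_l)|\lesssim\varepsilon\sqrt w+\varepsilon^2,\tag{4}$$
$$|\mathbb P(S_I\le z)-\mathbb Eu(z,M_I)|\lesssim w+\varepsilon^2.\tag{5}$$

*Proof.* Number the block $1,\dots,n$ and set
$$\eta_i=M_I^{-1/2}\xi_i,\qquad x_i=\sum_{j\le i}\eta_j,\qquad x^*=\max_i|x_i|,$$
$$t_*=\min_l|t_l|,\qquad\rho=\frac1{1+(t_*-x^*)_+}.$$
Note that $\sum|\eta_i|^2\le(\sqrt2+r_I)^2$. Let $\Omega_0=\{r_I,r_{I_+}\le1/40\}$. Outside $\Omega_0$ we have $1+\max_i|\eta_i|\lesssim\Xi_I$.

*Step 1: distance to the threshold.* Let $\sigma$ be the first index at which $\sum_{j\le i}|\eta_j|^2>3$, with $\sigma=\infty$ if there is none. Then $\sigma=\infty$ on $\Omega_0$.

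The conditional mean of $\eta_i1_{\{i<\sigma\}}$ is $-\mathbb E[\eta_i1_{\{i=\sigma\}}\mid\mathcal G_{i-1}]$. Decompose the partial sums of these truncated variables into a martingale and a predictable part. Doob's inequality then gives $x^*\le y_1+y_2$ on $\Omega_0$, where $y_1,y_2\ge0$ satisfy
$$\mathbb E[y_1^2\mid\mathcal G_I]\le12,\qquad\mathbb Ey_2\lesssim\varepsilon^2.$$
The function $y\mapsto(1+(t_*-y)_+)^{-2}$ is nondecreasing, 2-Lipschitz and at most $(1+y)^2/(1+t_*)^2$. Hence
$$\mathbb E\rho^2\lesssim w+\varepsilon^2.\tag{6}$$

Let $v_l$ be the $l$-th row of $M_I^{1/2}$, normalized to unit length, and let
$$g(x)=1\{v_l\cdot x\le t_l\text{ for }l=1,2\}.$$
Then $g(x_n)=1\{S_I\le z\}$ and $|g(x_n)-g(0)|\le\rho^2$. Also $|u(z,M_I)-g(0)|\lesssim(1+t_*^2)^{-1}$ by the Gaussian tail bound. This proves (5).

*Step 2: Lindeberg expansion.* Let $g$ be either this indicator or the function $(1+2^{m+1}(t_l-v_l\cdot x)^2)^{-1}$. Put $F(x,\Gamma)=\mathbb E_Gg(x+\Gamma^{1/2}G)$. Then $F(0,\mathrm{Id})$ equals $u(z,M_I)$ in the first case and $f_{m+1}(t_l)$ in the second.

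Suppose that $|x|\le x^*$ and $\frac14\mathrm{Id}\le\Gamma\le\mathrm{Id}$. In the first case $|g(x+y)-g(x)|\le\rho(1+|y|)$. In the second case $g(x+y)\lesssim\rho(1+|y|)$, so $F\lesssim\rho$. Differentiating the Gaussian density shows that, in both cases, the $x$-derivatives of $F$ of orders 1 to 6 are $O(\rho)$. Derivatives in $\Gamma$ are given by the heat equation $\partial_\Gamma F=\frac12\nabla^2F$.

Let $\Gamma_i=\mathrm{Id}-\sum_{j\le i}\eta_j\eta_j^\top$, and let $\nu$ be the last index $i\le n/2$ with $\Gamma_i\ge\frac14\mathrm{Id}$. For $i\le\nu$ we have $|\eta_i|\le1$. The function
$$s\mapsto F(x_{i-1}+s\eta_i,\ \Gamma_{i-1}-s^2\eta_i\eta_i^\top),\qquad0\le s\le1,$$
has second derivative zero at $s=0$ and third derivative $O(\rho|\eta_i|^3)$. Consequently
$$F(x_\nu,\Gamma_\nu)-F(0,\mathrm{Id})=\sum_{i\le\min(\nu+1,\,n/2)}\nabla F(x_{i-1},\Gamma_{i-1})\cdot\eta_i+O\Big(|\eta_{\nu+1}|1_{\{\nu<n/2\}}+\rho\sum_{i\le\nu}|\eta_i|^3\Big).$$
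The first sum has mean zero, since $\{i\le\nu+1\}\in\mathcal G_{i-1}$.

*Step 3: the remainder.* Outside $\Omega_0$ the remainder is $O(\Xi_I)$. There we may also replace $F(x_\nu,\Gamma_\nu)$ by any number in $[0,1]$ at a cost of $O(\Xi_I)$.

On $\Omega_0$ we have $\Gamma_{n/2}=\mathrm{Id}-\frac12T_-^2$, so $\nu=n/2$. Moreover $0<Q_I\le2M_I$, so Cauchy–Schwarz gives $\sum|\eta_i|^3\lesssim\sqrt{\tau_I}$.

The matrix $Q_{I_+}$ lies between $\frac12(1\pm r_I)^2M_I$, and also between $(1\pm r_{I_+})^2M_{I_+}$. Hence both $\Gamma_{n/2}$ and
$$\Gamma^+=M_I^{-1/2}M_{I_+}M_I^{-1/2}$$
equal $\frac12\mathrm{Id}+O(\sqrt{\Xi_I})$ and lie between $\frac14\mathrm{Id}$ and $\mathrm{Id}$. Replacing one by the other in $F$ costs $O(\rho\sqrt{\Xi_I})$.

In the first case, $F(x_{n/2},\Gamma^+)=u(z^+,M_{I_+})$. In the second,
$$F(x_{n/2},\Gamma^+)=\mathbb E_G\Big(1+2^{m+1}(v_l^\top\Gamma^+v_l)(t_l^++G)^2\Big)^{-1}.$$
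This differs from $f_m(t_l^+)$ by a relative error $O(\sqrt{\Xi_I})$, and hence by $O(\rho\sqrt{\Xi_I})$.

All errors are therefore $O(\rho\sqrt{\Xi_I}+\Xi_I)$. Taking expectations and using (6) proves (4). ∎

#### 6.2.3 Proof of Proposition 6.2.1

Fix $k$. Starting from each block of level $k$, pass repeatedly to the right half, updating the threshold as in Lemma 6.2.2. After $j$ steps we have reached a fraction $2^{-j}$ of the blocks of level $k+j$. Their average of $\mathbb E\,\Xi$ is thus at most
$$\varepsilon_j^2:=2^je_{k+j}.$$
Let $w_j$ be their average of $w$, and put $\delta_j=\sum_{i<j}(\varepsilon_i\sqrt{w_i}+\varepsilon_i^2)$.

We have $f_0(t)\ge(2+t^2)^{-1}$ and $\sup f_j\lesssim2^{-j/2}$. Iterating the second estimate in (4), and averaging by Cauchy–Schwarz, gives
$$w_j\lesssim2^{-j/2}+\delta_j.\tag{7}$$
Iterating the first estimate and finishing with (5) gives, whenever $k+J\le D-2$,
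$$\operatorname{avg}_I|\mathbb P(S_I\le z_I)-\mathbb Eu(z_I,M_I)|\lesssim\delta_J+2^{-J/2}+\varepsilon_J^2.\tag{8}$$

To choose $J$, define $E_m=\sum_{i\le m}2^{-(m-i)/4}e_i$ for $m\le D-2$. By (3), $\sum E_m\lesssim1+B$. Suppose that $E_{k+J}\le\gamma2^{-3J/2}$. Then for $j\le J$,
$$\varepsilon_j^2\le\gamma\,2^{-J/2}\,2^{-3(J-j)/4},\qquad2^{-j/4}\varepsilon_j\le\sqrt\gamma\;2^{-J/2}\,2^{-(J-j)/8}.$$
If $\gamma$ is a sufficiently small absolute constant, induction with (7) gives $\delta_j\le2^{-J/2}$ for all $j\le J$. The right side of (8) is then $O(2^{-J/2})$. So is $\operatorname{avg}_I\mathbb P(Q_I\not\le2M_I)$, which is $O(e_k)=O(\varepsilon_0^2)$.

Let $J_k$ be the first $J\ge0$ for which $k+J\ge D-1$ or $E_{k+J}>\gamma2^{-3J/2}$, and set $d_k=2^{-J_k/2}$. If $J_k=0$, then (1) and (2) are trivial. Otherwise use the preceding estimates with $J=J_k-1$. They apply to $-\xi$ with the same matrices $M_I$, which proves (1).

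For (2), replace $Q_I^{ll}$ by $2M_I^{ll}$. The resulting interval has $\mathcal G_I$-measurable endpoints. Apply (8) at both endpoints, sending the other coordinate to infinity, and use
$$\sup_y\mathbb P\big(|G-y|\le\theta(|y|+\sqrt2)\big)\lesssim\theta.$$

Finally, group the levels $k$ by the value of $m=k+J_k$. Within a group the $J_k$ are distinct, so the sum of $d_k^3=2^{-3J_k/2}$ is at most twice its largest term. That term is below $E_m/\gamma$ if $m\le D-2$, and at most 1 if $m\in\{D-1,D\}$. Hence $\sum d_k^3\lesssim1+B$. ∎

### 6.3 Proof of Theorem 4.1.1

The statement is almost sure, so we may work under the local martingale measure. By localization we may assume $\mathbb E\sup_t|P_t-P_0|<\infty$. Almost every path is bounded and bounded away from zero. Below, "eventually" means almost surely for all large $K$, and $o(1)$ terms are uniform in $k\le K$.

*Step 1: a small perturbation.* Fix $K$ and let $\Delta_i$ be the increments of $P$ on $\mathcal D_K$. With independent standard Gaussians $G_i^l$, independent of $P$, set
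$$b_i^l=|\Delta_i^l|+2^{-K},\qquad\xi_i^l=\Delta_i^l+K^{-2}b_i^lG_i^l,\qquad b_I^l=\Big(\sum_{i\in I}(b_i^l)^2\Big)^{1/2}.$$
We identify dyadic intervals with blocks of indices. The $\xi_i$ are martingale differences for the filtration generated by the sampled prices and the Gaussians. On each path, price changes and log returns have comparable sizes, so
$$H_K=-K^{-1}\operatorname{avg}_{i,l}\log_2b_i^l+o(1).\tag{9}$$

By Davis's inequality, $\mathbb Eb^l_{(0,1]}$ is bounded in $K$. Markov's inequality, the Gaussian tail bound and Borel–Cantelli show that eventually, for all blocks $I$ and $l=1,2$,
$$b^l_{(0,1]}\le K^2,\qquad|S_I^l-\Delta_IP^l|\le b_I^l/K.\tag{10}$$

*Step 2: quiet blocks.* Call $(I,l)$ *quiet* if $b_I^l<4\cdot2^{-K}\sqrt{n_I}$. Let $q_k$ be the fraction of quiet pairs at level $k$.

On a quiet pair, the average of $\log_2b_i^l$ is at most $2-K$. By Jensen's inequality and (10), the other pairs contribute at most $-(1-q_k)K/2+O(\log K)$ to $\operatorname{avg}_{i,l}\log_2b_i^l$. Thus (9) gives
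$$q_k\le2\left(H_K-\tfrac12\right)+o(1).\tag{11}$$

For a pair that is not quiet, (10) applied to single indices gives $b_I^l\le\sqrt{Q_I^{ll}}+b_I^l/K+b_I^l/4$. Hence, eventually,
$$\sqrt{Q_I^{ll}}\ge2^{-K},\qquad|S_I^l-\Delta_IP^l|\le2\sqrt{Q_I^{ll}}\big/K.\tag{12}$$

*Step 3: bounding $B$ along the path.* Let $k_0=\lceil\sqrt K\,\rceil$. Consider an average over $J\in\mathcal D_{k_0}$ of variables bounded by 1, each known at the end of $J$. By the Azuma–Hoeffding inequality, it lies within $1/K$ of the average of their conditional means given $\mathcal G_J$, except with probability $2\exp(-2^{k_0}/(8K^2))$. This therefore holds eventually, and simultaneously, for any polynomial number of such averages.

Apply Proposition 6.2.1 inside each $J\in\mathcal D_{k_0}$, under the conditional law given $\mathcal G_J$. Write $B_J$ and $d_k(J)$, for $k_0\le k\le K$, for the resulting quantities.

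Forecasting with a multiple of the identity gives
$$\Phi(J)\le4\log\mathbb E\Big[\sqrt{\operatorname{tr}Q_J/n_J}\ \Big|\ \mathcal G_J\Big]+O(1).$$
The variable $\operatorname{avg}_J\mathbb E[\sqrt{\operatorname{tr}Q_J}\mid\mathcal G_J]$ has bounded mean, so it is eventually at most $K^2$. By Jensen's inequality,
$$\operatorname{avg}_J\Phi(J)\le-2K\log2+o(K).$$

For single indices, condition on $\mathcal G_{i-1}$ and $\Delta_i$. Then $\xi_i$ is Gaussian with a covariance $\Sigma$ of determinant $K^{-8}(b_i^1b_i^2)^2$. For any forecast $V$, the conditional mean of $|V^{-1/2}\xi_i|$ is at least
$$\mathbb E_G|V^{-1/2}\Sigma^{1/2}G|\gtrsim y,\qquad y=(\det\Sigma/\det V)^{1/4}.$$
Since $\log\det V=\log\det\Sigma-4\log y$, the conditional mean score is at least $\log\det\Sigma-O(1)$. Hence
$$\Phi(\{i\})\ge2\sum_l\mathbb E[\log\min(b_i^l,1)\mid\mathcal G_J]-O(\log K).$$
This also verifies the hypothesis $\Phi(\{i\})>-\infty$.

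The variables $K^{-1}\log\min(b_i^l,1)$ are bounded by 1, so the Azuma–Hoeffding estimate removes the conditioning. The truncation at 1 is negligible because the path is bounded. Using (9), we obtain
$$K^{-1}\operatorname{avg}_JB_J\le4\log2\,\left(H_K-\tfrac12\right)+o(1).\tag{13}$$

*Step 4: the empirical copula.* Fix $k$ with $k_0\le k\le K$. For $I=(s,t]\in\mathcal D_k$, let $X_I^l=\Delta_IP^l/P_s^l$ be the simple return. Let $F$ and $F^-$ be the empirical distribution functions of $X_I$ and $-X_I$. They have copulas $C_k$ and $\check C_k$.

Eventually all $|X_I^l|<2^K$, so only thresholds with $|x|\le2^K$ matter. For each such $x$ there is a point $y$ in
$$\Lambda=\{0\}\cup\{\pm(1+1/K)^j:|j|\le3K^2\}$$
with $|x-y|\le|y|/K+2^{-3K}$. By (12), eventually the numbers $X_I^l-x$ and $S_I^l-yP_s^l$ are nonzero and have the same sign, unless $(I,l)$ is quiet or
$$|S_I^l-yP_s^l|\le\frac3K\Big(|y|P_s^l+\sqrt{Q_I^{ll}}\Big).\tag{14}$$
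The same holds with $(-x,-y)$ in place of $(x,y)$.

Apply the Azuma–Hoeffding estimate to the frequencies of the events (14) and of the events $\{\pm S_I\le(y_1P_s^1,y_2P_s^2)\}$, for $y,y_1,y_2\in\Lambda$. There are polynomially many of these, and their conditional means are controlled by (1) and (2). It follows that $\sup|F-F^-|$ and the largest atom of either margin of $F$ are eventually
$$O\big(\operatorname{avg}_Jd_k(J)+q_k+1/K\big).$$

At points $(F_1(x_1),F_2(x_2))$, the Lipschitz property gives $|C_k-\check C_k|\le3\sup|F-F^-|$. Every point of the square lies within the largest atom of such a point, in each coordinate. So $A(C_k)$ obeys the same bound.

Cube this bound, use Jensen's inequality and $q_k^3\le q_k$, and sum over $k$. The levels below $k_0$ contribute $o(K)$, and so
$$\frac1K\sum_{k\le K}A(C_k)^3\lesssim\frac{1+\operatorname{avg}_JB_J}K+\max_kq_k+o(1).$$
Now (11) and (13) complete the proof. ∎

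### 6.4 Proof of Proposition 3.2.1

*Step 1: the fixed point.* The laws with mean 0, variance 1 and fourth moment at most 4 form a convex, weakly compact set. For such a law $\mathbb EW^4\le7/2$. Since $0\le s\le3a$, the operation of Section 3.2 maps this set continuously into itself when $a$ is small. The Schauder–Tychonoff theorem provides a fixed point $\mu$. Put $\delta=\mathbb Es(W)^2\le9a^2$.

*Step 2: $W$ is nearly Gaussian.* Let $\varphi$ be the characteristic function of $\mu$, so that $\varphi_W(t)=\varphi(t/\sqrt2)^2$. We have
$$\varphi(t)-\varphi_W(t)=\mathbb E\big[e^{i\lambda tW}(\cos(\lambda ts(W))-1)\big]+\big[\varphi_W(\lambda t)-\varphi_W(t)\big].$$
Both terms are $O(\delta t^2)$. Up to errors $O(\delta|t|^3)$, they equal $-\lambda^2\delta t^2/2$ and $(1-\lambda^2)t^2/2$, which cancel. So $e(t)=|\varphi(t)-e^{-t^2/2}|$ satisfies
$$e(t)\le e(t/\sqrt2)\,\min\big\{2,\ 2e^{-t^2/4}+e(t/\sqrt2)\big\}+O\big(\delta\min(t^2,|t|^3)\big).\tag{15}$$

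The supremum of $e(t)/|t|^3$ is finite, and by (15) it is at most $2^{-1/2}$ times itself plus $O(\delta)$. Thus $e(t)\lesssim\delta|t|^3$. In particular $\delta>0$: otherwise $W$ would be Gaussian, which gives $\mathbb Es(W)^2>0$.

Let $T=\delta^{-2/5}$. We claim that $e(t)\le\kappa_1\delta t^2$ on $[-T,T]$, for a large absolute constant $\kappa_1$ and small $a$. This holds for $|t|\le3$. If $3<|t|\le T$ and it holds at $t/\sqrt2$, then the minimum in (15) is at most 1. Hence $e(t)\le\kappa_1\delta t^2/2+O(\delta t^2)$, and the claim follows by induction.

Therefore $|\varphi_W(t)-e^{-t^2/2}|\lesssim\delta t^2e^{-t^2/4}+\delta^2t^4$ on $[-T,T]$. By Esseen's inequality, the Kolmogorov distance between $W$ and $G$ is $O(\delta^{2/5})$. It follows that
$$\delta\le9a^2\,\mathbb P(-2a\le W\le0)\lesssim a^3+a^2\delta^{2/5},$$
which forces $\delta\lesssim a^3$. Since $2h-1=\log_2(1+\delta)$, this proves property 2. It also gives
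$$\sup_x|\mathbb P(W\le x)-\mathbb P(G\le x)|\lesssim a^{6/5}.$$

On $(-a,0)$ we have $s(x)=3|x|$, and $s$ vanishes on $[0,\infty)$. So, for small $a$,
$$\mathbb P(U>0)\ge\mathbb P(W>0)+\tfrac12\mathbb P(-a<W<0)\ge\tfrac12+\tfrac a6.\tag{16}$$
The maps $x\mapsto x\pm s(x)$ have four linear pieces, all with slope at least 1 in absolute value. Hence
$$\sup_x\mathbb P(x\le U\le x+r)\lesssim r+a^{6/5}\qquad(r\ge0).\tag{17}$$

*Step 3: the martingale.* Draw independent variables of law $\mu$ at level $n$ and independent signs at the coarser levels, and compute upwards. These finite trees are consistent because $\mu$ is a fixed point. Kolmogorov's extension theorem yields the infinite tree, a recursive tree process in the sense of Aldous and Bandyopadhyay (2005).

The sign $\epsilon_I$ is independent of all variables attached to intervals that do not contain $I$. So each level of the series defining $Y$ is a martingale, for the filtration generated at time $t$ by the variables attached to intervals inside $(0,t]$. Level $k$ has $L^2$ norm at most $2^{k(1/2-h)}$, so the series converges uniformly by Doob's inequality. Its jumps are at most $3a\sum_k2^{-kh}\le1/4$. This proves property 1.

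*Step 4: its increments.* The summand attached to $I\in\mathcal D_k$ equals
$$2^{-kh}U_I-2^{-(k+1)h}(U_{I_-}+U_{I_+}).$$
The summands of $I$ and its subintervals therefore telescope to $2^{-kh}U_I$. The remainder tends to zero in $L^2$ because $h>\frac12$.

Suppose that exactly $m$ strict ancestors $I^1\subset\dots\subset I^m$ share the right endpoint of $I$. Then
$$2^{kh}\Delta_IY=U_I+\zeta_I,\qquad|\zeta_I|\le\sum_{j=1}^m2^{jh}s(W_{I^j}).$$
The variable attached to the left half of $I^j$ is independent of everything in its right half. By (17), $\mathbb E[s(W_{I^j})\mid U_I]\lesssim a^2$. Markov's inequality and (17) now give
$$\mathbb P(|\zeta_I|\ge|U_I|)\lesssim\mathbb E\min\Big(1,\frac{2^ma^2}{|U_I|}\Big)\le\int_0^1\mathbb P\Big(|U_I|\le\frac{2^ma^2}y\Big)dy\lesssim2^{3m/5}a^{6/5},$$
where we used $\min(1,r)\le r^{3/5}$.

For $m<k$, a fraction $2^{-m-1}$ of $\mathcal D_k$ has this value of $m$. The corresponding rescaled increments come from disjoint subtrees. They are thus i.i.d., with a law $\mu_m$ that does not depend on $k$. By Hoeffding's inequality and Borel–Cantelli, the empirical law converges almost surely to $\bar\mu=\sum_m2^{-m-1}\mu_m$. By (16),
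$$\bar\mu(0,\infty)\ge\tfrac12+\tfrac a6-O(a^{6/5})\ge\tfrac12+\tfrac a7.\qquad∎$$

### 6.5 Proof of Theorem 4.2.1

**Lemma 6.5.1.** *Let $Z$ be a bivariate local martingale with jumps bounded by $1/2$ in each coordinate, and let $h\in[\frac12,1)$. Suppose that the empirical law of $(2^{kh}\Delta_IZ)_{I\in\mathcal D_k}$ converges almost surely to a nonrandom law with continuous margins and copula $C$. Then $C\in\mathcal C(h)$.*

*Proof.* Let $P^l$ be the stochastic exponential of $Z^l$, which is a positive local martingale. The process $\log P-Z$ has finite variation. Its rescaled increments therefore have average absolute value at most a random constant times $2^{k(h-1)}$. So the rescaled log returns have the same limit law, and $C_k\to C$.

The limit has no atom at zero, so the fraction of returns with $|R_I^l|<2^{-kh}/k$ tends to zero. Each term averaged in $H_k$ is at most 1. Hence $\limsup H_k\le h$. ∎

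**1. The cube-root law.** The upper bound follows from Theorem 4.1.1 and the continuity of $A$.

For the lower bound, take $Y$ and its exponent $h_a$ from Proposition 3.2.1. Let $L,L'$ be independent standard symmetric stable processes of index $1/h_a$, independent of $Y$. Remove their jumps larger than $1/4$ in absolute value. This alters a bounded number of increments at each level. For a small $\eta\in(0,1)$, define
$$(dZ^1,dZ^2)=\begin{cases}(dL,\ dY+\eta\,dL')&\text{on }(0,\frac12],\\(2\,dL,\ -dY-\eta\,dL')&\text{on }(\frac12,1].\end{cases}$$

The argument of Step 4 in Section 6.4 applies on each half of the window. The limit law is thus an equal mixture of two product laws, and its margins are continuous and symmetric. In the first product, the second coordinate is positive with some probability $p$, where $p\ge\frac12+\frac a8$ if $\eta$ is small. In the second product this probability is $1-p$.

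Let $\Psi$ be the stable distribution function, and put $u=(\Psi(2)+\Psi(1))/2$. The limit copula satisfies
$$C(u,\tfrac12)=\frac{(1-p)\Psi(2)+p\Psi(1)}2,\qquad\check C(u,\tfrac12)=\frac{p\Psi(2)+(1-p)\Psi(1)}2.$$
As $a\to0$ the stable law converges to a Gaussian law. Hence, for small $a$,
$$A(C)\ge(p-\tfrac12)(\Psi(2)-\Psi(1))\gtrsim a.$$
By the lemma, $C\in\mathcal C(h_a)$. Given $h\in(\frac12,1]$, choose $a$ to be a small absolute multiple of $(h-\frac12)^{1/3}$. Then $h_a\le h$, which proves the lower bound.

**2. Diffusive scaling.** By part 1, every member of $\mathcal C(\frac12)$ is radially symmetric.

Conversely, let $(U_1,U_2)$ have a radially symmetric copula $C$ as its distribution function. Choose a Borel map $\pi:[0,1]\to[-1,1]^2$ whose law under Lebesgue measure is that of $(2U_1-1,2U_2-1)$. Let $g_n(x)=\operatorname{sgn}(x)e^{n|x|}$, and let $Z^l$ be the integral of $g_n(\pi_l(t))$ against one common Brownian motion.

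The increments of $Z$ are independent Gaussians. By Lebesgue differentiation, Hoeffding's inequality and Borel–Cantelli, the empirical law of $2^{k/2}\Delta_IZ$ converges almost surely to the law of $G\cdot(g_n(\pi_1),g_n(\pi_2))$, with $G$ a scalar independent of $\pi$. By the lemma, its copula belongs to $\mathcal C(\frac12)$.

Apply the strictly increasing map $x\mapsto\operatorname{sgn}(x)\log(1+|x|)/n$ to both coordinates. As $n\to\infty$, the vector converges almost surely to $\operatorname{sgn}(G)\pi$, which has the law of $\pi$ by radial symmetry. Its copulas therefore converge to $C$, and so $C\in\mathcal C(\frac12)$.

**3. Unrestricted scaling.** Let $C$ be any copula and choose $\pi$ as above. With a unit-rate Poisson process $N$, let $P$ be the coordinatewise stochastic exponential of
$$\tfrac12\int_0^t\pi(s)\,(ds-dN_s).$$
This price is arbitrage-free. Apart from finitely many jumps, $\log P_t$ equals $\frac12\int_0^t\pi(s)\,ds$. By Lebesgue differentiation, the empirical law of $2^{k+1}R_I$ converges to the law of $\pi$, so $C_k\to C$. Since $H_k\le1$ always holds, $C\in\mathcal C(1)$. ∎
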